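# Shape Expansion-Based Motion Planning Through Generic Smooth Narrow Passages in Logarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narrow passages are a central difficulty in sampling-based motion planning. For clearance $\delta$ in dimension $d$, the standard guarantees require at least order $\delta^{-d}$ samples. We show that the cost is logarithmic for generic smooth obstacles, convex or not. We fix an environment and let the safety margin come within $\delta$ of the value at which the start and goal become disconnected. Under a regularity condition that holds for almost every perturbation of smooth constraints, a shape expansion planner that uses uniform samples and constraint gradients finds a path in $\Theta(\log(1/\delta))$ expected iterations. This planner is also asymptotically optimal. Under the same condition, a deterministic planner needs only $O(\log(1/\delta))$ binary collision checks of segments. This order is optimal when the position of the obstacles is unknown and every returned segment must be checked. Without regularity, for infinitely differentiable constraints, $O(\delta^{-1/2-\varepsilon})$ checks suffice for a planner that is given $\delta$, smoothness bounds and unlimited computation, and the exponent $1/2$ is optimal. All constants depend on the environment and the dimension.

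## I. Introduction

Autonomous vehicles and manipulators must often move through gaps that leave them little room. The most widely used planners are sampling-based, such as the Probabilistic Roadmap (PRM) [1], the Rapidly-exploring Random Tree (RRT) [2] and their asymptotically optimal versions [3]. They work well in open space and slow down sharply in narrow passages.

The available theory reflects this. For a path of bounded length and clearance $\delta$, the analysis of RRT in [4] gives $O(\delta^{-(d+1)})$ expected iterations. A fixed sample set for PRM that solves all problems of clearance $\delta$ needs $\Theta(\delta^{-d})$ points [5]. Bounds based on expansiveness [6] also deteriorate as a passage closes. Exact methods [7] avoid sampling, but they require an algebraic description of the obstacles.

Many techniques improve performance in practice. They include the bridge test [8], retraction [9], local estimation of the directions of a passage [10], projection of samples onto convex free regions [11], [12], and manifold-guided sampling [13]. Several are known to be probabilistically complete. We are not aware of a bound logarithmic in the clearance for any of them.

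The Generalized Shape Expansion (GSE) algorithm [14] attaches a large collision-free shape to every vertex, steers samples into these shapes, and connects vertices through overlapping shapes. Ramkumar, Zinage and Ghosh [15] studied its asymptotic optimality in dimension $d$ and introduced a variant, GSE$^\star$. They noted that shapes reduce the observed number of iterations, and they left computational gains for an asymptotically optimal version to future work. This paper determines how large such a gain can be in a narrow passage.

We fix an environment and let $\delta$ be the gap between the safety margin and the critical margin at which the problem becomes infeasible. *Regular* problems (Definition 1) include generic smooth ones, as well as those whose passages are formed by smooth convex obstacles of positive curvature in any position. The results below hold for small $\delta$, with constants that depend on the problem and may be exponential in $d$ or larger.

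1. A variant of GSE, called Projected Shape Expansion (PSE), solves every regular problem in $\Theta(\log(1/\delta))$ expected iterations (Theorem 1). It uses values and gradients of the constraints and a Lipschitz bound on the gradients. On the same problems PRM and fixed-step RRT need $\Omega(\delta^{-(d-1)/8})$ uniform samples, unless the straight segment from start to goal is feasible (Proposition 3).
2. PSE is asymptotically optimal. If the critical margin has a single critical point, which is also generic, accuracy $\varepsilon$ adds only a term independent of $\delta$ to the expected number of iterations (Theorem 2).
3. Gradients are not essential. On regular problems, $O(\log(1/\delta))$ binary collision checks suffice, and this order is optimal over translates of the environment (Theorem 3).
4. For arbitrary $C^\infty$ constraints, the worst-case exponent of $1/\delta$ in the number of checks is $1/2$ in every dimension (Theorem 4). Here the planner is given $\delta$ and smoothness bounds, and only checks are counted.

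No claim is made about the running time of the unmodified GSE.

Several ingredients are borrowed. Steering by projection is the sensory steering of Arslan, Pacelli and Koditschek [11], which is the algorithm closest to PSE. The shapes are the moving balls of [16]. The local topology is Morse theory for minima of functions [17]. Frames of maximal determinant are used as in [18], and the pairs that guide our second planner resemble the bridge test. Theorem 4 combines lazy planning [19] with a determinant argument from bandit theory [20].

Section II describes the problem, and Section III develops the geometry of narrow passages. Section IV presents and analyzes PSE. Section V treats planning with collision checks only, and Section VI concludes.

## II. Problem Description

### A. Path Planning Problem

Let $\mathbb X=[0,1]^d$ with $d\ge2$. The obstacles are described by functions $g_1,\dots,g_m:\mathbb R^d\to\mathbb R$ with $M$-Lipschitz gradients, and $g=\min_i g_i$. One may think of $g_i$ as the clearance from obstacle $i$. No convexity is assumed.

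A safety margin $\tau$ requires $g>\tau$ along the path. The *critical margin* is the largest $\tau$ for which $x_{\rm init}$ and $x_{\rm goal}$ lie in one connected component of $\{g\ge\tau\}$. We subtract it from every $g_i$, so that it equals zero, and write $\tau=-\delta$. Put
$$h_i=g_i+\delta,\quad h=g+\delta,\quad \mathbb X_{\rm free}=\{h>0\},\quad F_\delta=\{h\ge0\},\quad \Omega=\{g>0\}.$$
We assume the following.

- $F_\delta$ lies in the interior of $\mathbb X$ for some $\delta>0$.
- $x_{\rm init},x_{\rm goal}\in\Omega$. Thus the margin is limited by a passage and not by an endpoint.

The endpoints then lie in one component of $F_0$, but in different components $W_{\rm init}\neq W_{\rm goal}$ of $\Omega$. A path is *feasible* if it joins them in $\mathbb X_{\rm free}$. The infimum of the lengths of feasible paths is $c^\star_\delta$.

Throughout, $c$ and $C$ denote positive constants that may depend on $d$, $M$, the $g_i$ and the endpoints, but not on $\delta$. Bounds in terms of $\delta$ are asserted for all sufficiently small $\delta>0$. The closed ball of radius $r$ about $x$ is $B(x,r)$.

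### B. Regular Problems

An index $i$ is *active* at $p$ if $g_i(p)=g(p)$. The point $p$ is *critical* if $\sum\lambda_i\nabla g_i(p)=0$ for some weights $\lambda_i\ge0$ on the active indices with $\sum\lambda_i=1$. We then write $L=\sum\lambda_ig_i$.

**Definition 1.** Let $p$ be a critical point near which the active $g_i$ are $C^\infty$. It is

- *nondegenerate* if the active gradients are affinely independent, all $\lambda_i$ are positive, and $\nabla^2L(p)$ is nondegenerate on the subspace orthogonal to the active gradients;
- *round* if $\nabla^2g_i(p)$ is positive definite on $\nabla g_i(p)^\perp$ for every active $i$.

The problem is *regular* if every critical point with $g(p)=0$ is nondegenerate or round.

If the active constraints are distances to smooth convex bodies of positive curvature, up to additive constants, then $p$ is round. The next proposition covers general obstacles.

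**Proposition 1.** Let the $g_i$ be $C^\infty$. For almost every $(w,b)\in\mathbb R^d\times\mathbb R^m$, all critical points of the constraints $g_i(x)+w\cdot x+b_i$ are nondegenerate, and no two have the same value.

*Proof.* For an index set $I$, let $\Sigma_I$ be the set where the functions $g_i+b_i$, $i\in I$, coincide. By Sard's theorem, for almost every $b$, it is empty or a manifold of dimension $d-|I|+1$ on which their gradients are affinely independent.

Consider $\Theta(x,\lambda)=\sum\lambda_i\nabla g_i(x)$ on the $d$-dimensional manifold $\Sigma_I\times\{\sum\lambda_i=1\}$. A critical point with active set $I$ solves $\Theta=-w$. For almost every $w$, the value $-w$ is regular and is not attained where some $\lambda_i=0$. Variations of $\lambda$ span the normal space of $\Sigma_I$, which at a solution is the span of the perturbed active gradients. Regularity of the value therefore says that $\nabla^2L$ is nondegenerate on the tangent space.

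The regular solutions lie on countably many smooth branches $x(w)$. Along a branch, the critical value has gradient $x(w)$ with respect to $w$. Hence two branches have equal values at distinct points only for a null set of $w$. ∎

### C. Problem Statement

We ask how much work is needed to find a feasible path as $\delta\to0$, in two models.

- In the *shape model*, the planner knows $M$ and can evaluate $h_i$ and $\nabla h_i$ at a point.
- In the *collision-check model*, it can only ask whether a segment, possibly a single point, lies in $\mathbb X_{\rm free}$. It must return a path made of segments that it has checked.

Except in Section V-C, our planners are not told $\delta$. They are never told where the passages are.

## III. Geometry of Narrow Passages

### A. Shapes

For $x\in F_\delta$, the *shape* of $x$ is
$$S(x)=\{z:\ h_i(x)+\nabla h_i(x)\cdot(z-x)\ge M|z-x|^2\ \text{ for all } i\}.$$
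It is an intersection of $m$ balls and contains $x$.

**Lemma 1.** Let $\delta\ge0$ and $x\in F_\delta$.

(a) If $z\in S(x)$, then $h(z)\ge\frac M2|z-x|^2$. In particular, the shape of a free point is free.

(b) If $h(z)\ge2M|z-x|^2$, then $z\in S(x)$.

*Proof.* The value $h_i(z)$ differs from its linearization at $x$ by at most $\frac M2|z-x|^2$. ∎

### B. Gates

When working near a point $p$, we take $p$ as the origin and define the *scale*
$$\sigma(x)=|x|+\sqrt\delta .$$
For a subspace $T$, we write $x=x_T+x_\perp$ for the orthogonal decomposition.

**Definition 2.** A critical point $p$ with $g(p)=0$ is a *gate* if there are a subspace $T$ orthogonal to the active gradients, a unit vector $e\in T$, and positive constants $r_*$ and $c_0\le1\le C_0$ such that the following hold for both $e$ and $-e$, and for all $\delta\ge0$.

- **(G1)** Every $v\in F_\delta$ with $\sigma(v)\le r_*$ satisfies $|v_\perp|\le C_0\sigma(v)^2$ and $\sigma(v)\le C_0(|e\cdot v|+\sqrt\delta)$.
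- **(G2)** For every such $v$ there is a point $q=q(v)$ with
$$e\cdot(q-v)\ge c_0\sigma(v),\qquad |q-v|\le\sigma(v)/4,\qquad h(q)\ge12M|q-v|^2 .$$
- **(G3)** There is a smooth curve $\gamma(a)=ae+O(a^2)$ with $g(\gamma(a))\ge c_0a^2$ for $|a|\le r_*$.
- **(G4)** For $r\le r_*$, any two points of $\Omega\cap B(0,r)$ on the same side of $e^\perp$ are joined in $\Omega$ by a path of length at most $C_0r$. Also, $F_0\cap B(0,r_*)\subset\overline\Omega$.

Two examples are the hourglass $g=x_1^2-x_2^2-\dots-x_d^2$, with $T=\mathbb R^d$, and the planar gap $g_{1,2}=x_1^2\pm x_2$, with $T$ the first axis.

By (G1) with $\delta=0$, the set $\Omega$ avoids $e^\perp$ near a gate. Its two sides lie in components $W^-$ and $W^+$ of $\Omega$, which may coincide. The *throat* of the gate is the set of $v\in F_\delta$ with $\sigma(v)\le r_*$ and $e\cdot v=0$. By (G1), $\sigma\le C_0\sqrt\delta$ on the throat. We may decrease $r_*$ whenever needed.

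Call $p\in F_0$ *ordinary* if there are a neighbourhood $N$ of $p$ and a component $W$ of $\Omega$ with $\Omega\cap N\subset W$ and $F_0\cap N\subset\overline W$.

**Lemma 2.** In a regular problem, every $p\in F_0$ is isolated in $F_0$, is ordinary, or is a gate.

*Proof.* Points of $\Omega$ are ordinary, so let $g(p)=0$. Near $p$ only the active constraints matter.

If $p$ is not critical, some direction $u$ increases all of them. For a fixed small $\theta>0$ and all $x\in F_0$ near $p$, the segment $(x,x+\theta u]$ lies in $\Omega$. It ends in a ball about $p+\theta u$ that is contained in $\Omega$. Hence $p$ is ordinary.

*Nondegenerate points.* Let $T$ be the orthogonal complement of the active gradients. The vector $\xi=(g_i-L)_i$ takes values in $\{\sum\lambda_i\xi_i=0\}$. Its derivative at $0$ maps onto that space and has kernel $T$. So $(\xi,z)$, with $z=x_T$, are local coordinates, and their inverse satisfies
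$$\Psi(\xi,z)=z+O(|\xi|+|z|^2).$$
Since all $\lambda_i$ are positive,
$$g=L+\min_i\xi_i,\qquad \min_i\xi_i\le-c|\xi|. \tag{1}$$
Since $\nabla L(0)=0$, contracting a nonzero $\xi$ linearly to $0$ strictly increases $g$.

On $\{\xi=0\}$ we have $g=\frac12Q(z)+O(|z|^3)$, where $Q$ is the quadratic form of $\nabla^2L(0)$ on $T$. By the Morse lemma, this function equals $\frac12Q$ in suitable smooth coordinates. If $Q$ has no positive eigenvalue, $p$ is therefore isolated in $F_0$. If it has at least two, then within a ball the set $\{Q>0\}$ is connected and dense in $\{Q\ge0\}$, so $p$ is ordinary.

Suppose that $Q$ has exactly one positive eigenvalue $\mu$, with unit eigenvector $e$. Let $v=\Psi(\xi,z)\in F_\delta$, $a=e\cdot v$ and $\sigma=\sigma(v)$. By (1), $c|\xi|\le L(v)+\delta\le C\sigma^2$. Thus $|v_\perp|\le C\sigma^2$ and
$$\tfrac12Q(z)+\delta\ge-C\sigma^3. \tag{2}$$
As $Q(z)\le\mu a^2-c|z-ae|^2$, this gives $\sigma^2\le C(a^2+\delta)$ for small $\sigma$. This proves (G1).

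The curve $\gamma(a)=\Psi(0,ae)$ satisfies (G3). For (G4), contract $\xi$ to zero and use that $\{Q>0\}$ consists of two convex cones, whose union has closure $\{Q\ge0\}$. The resulting paths have length $O(r)$. By (G1) they do not cross $e^\perp$, and by (G3) both sides are occupied. So the two cones correspond to the two sides.

For (G2), put
$$b=a+|a|/2+\sqrt{\delta/\mu},\qquad q=\Psi\big(0,(1-\theta)z+\theta be\big),$$
where $0<\theta<1/2$. Then $\mu ab\ge\mu a^2/4-\delta$. Expanding $Q$ and using (2),
$$h(q)\ge\theta(1-\theta)(2\delta+\mu ab)-C\sigma^3\ge c\theta\sigma^2-C\sigma^3 .$$
Moreover, $e\cdot(q-v)=\theta(b-a)\ge c\theta\sigma$ and $|q-v|\le C\theta\sigma+C\sigma^2$. These constants do not depend on $\theta$. Choosing first $\theta$ and then $r_*$ small proves (G2).

*Round points.* Let $n_i=\nabla g_i(0)$, and let $\mathcal C=\{w:n_i\cdot w\ge0\text{ for all active }i\}$. For large $A$, each matrix $\nabla^2g_i(0)+An_in_i^{\mathsf T}$ is positive definite. For small $w\in\mathcal C$ we have $n_i\cdot w\ge\frac A2(n_i\cdot w)^2$. Hence
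$$g(w)\ge c|w|^2\qquad\text{for small } w\in\mathcal C. \tag{3}$$

Hoffman's bound [21] states that $\operatorname{dist}(v,\mathcal C)\le C\max_i(-n_i\cdot v)_+$. For $v\in F_\delta$ it follows that the nearest point $\hat v\in\mathcal C$ satisfies $|v-\hat v|\le C\sigma(v)^2$. If $\mathcal C=\{0\}$, this shows that $p$ is isolated.

Otherwise, (3) and Lemma 1 with $\delta=0$ apply to every small $v\in F_0\setminus\{0\}$. They show that $\hat v\in\Omega$ and that $[v,\hat v]\setminus\{v\}\subset\Omega$. If $\mathcal C$ is not a line, its intersection with a punctured ball is connected, so $p$ is ordinary.

If $\mathcal C=\mathbb Re$, take $T=\mathcal C$ and $\gamma(a)=ae$. The facts just proved give (G1), (G3) and (G4). For (G2), take $q=(a+\theta\sigma)e$, where $a=e\cdot v$. For small $\theta$,
$$h(q)\ge\delta+c(a+\theta\sigma)^2\ge c'\sigma^2,\qquad |q-v|\le\theta\sigma+C\sigma^2,$$
with $c'$ independent of $\theta$. Again choose $\theta$ and then $r_*$ small. ∎

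The next lemma shows that crossing gates is both sufficient and necessary.

**Lemma 3.** In a regular problem the following hold.

(a) There are components $W_{\rm init}=W_0,\dots,W_J=W_{\rm goal}$ of $\Omega$ and gates $p_1,\dots,p_J$ such that $W^-=W_{j-1}$ and $W^+=W_j$ at $p_j$.

(b) There is a finite set of gates such that, for small $\delta$, the set $F_\delta$ minus their throats carries a locally constant function $\chi$ with values in $\{0,1\}$, $\chi(x_{\rm init})=1$ and $\chi(x_{\rm goal})=0$. In a fixed neighbourhood of each of these gates, $\chi=1$ exactly on the sides whose component is $W_{\rm init}$. In particular, every feasible path meets one of these throats.

*Proof.* (a) Take the union of the components that can be reached from $W_{\rm init}$ through gates. By Lemma 2 its closure is relatively open in $F_0$. The closure therefore contains $x_{\rm goal}$, and so the union contains $W_{\rm goal}$.

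(b) About each point of $F_0$ take a small open ball on which the description in Lemma 2 holds. Label the ball $0$ if its centre is isolated. If the centre is ordinary, label the ball $1$ or $0$ according to whether $W=W_{\rm init}$. Otherwise the centre is a gate, and we label the two open half-balls in the same way using $W^\pm$. Choose finitely many of these balls whose concentric open balls of half the radius cover $F_0$.

Suppose that $x\in F_0$ lies in two chosen balls. It is not the centre of at least one of them, so a small neighbourhood of $x$ meets exactly one component of $\Omega$. That component determines both labels near $x$, so they agree wherever both are defined. The compact sets $F_\delta$ decrease to $F_0$. Hence, for small $\delta$, the smaller balls cover $F_\delta$ and their labels agree on $F_\delta$. They define $\chi$. ∎

**Observation 1.** In a regular problem, the largest Euclidean clearance of a feasible path is at least $c\delta$ by (a) and (G3), and at most $C\sqrt\delta$ by (b). So our logarithmic bounds are also logarithmic in the Euclidean clearance.

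Near a gate we measure displacements in the norm
$$\|w\|_r=\big(|w_T|^2/r^2+|w_\perp|^2/r^4\big)^{1/2}.$$
For $r\le1$ we have $|w|\le r\|w\|_r$.

**Lemma 4.** At a gate, after decreasing $r_*$, there is $c_1\in(0,1]$ such that the following hold.

(a) If $r\le r_*$, $|x|\le2r$ and $\|w\|_r\le1$, then $|g(x+w)-g(x)|\le Cr^2\|w\|_r$.

(b) Let $u,v\in F_\delta$, $\sigma=\sigma(v)\le r_*$ and $|u-v|\le c_1\sigma$. Then $S(u)$ contains every $z$ with $\|z-q(v)\|_\sigma\le c_1$.

(c) If $z\in S(v)$, then $|z-v|\le C\min\{\sigma(z),\sigma(v)\}$. Hence $\sigma(z)$ and $\sigma(v)$ differ by at most a constant factor $A$.

*Proof.* (a) For active $i$ and $|x'|\le3r$, we have $|\nabla g_i(x')\cdot w|\le|\nabla g_i(0)||w_\perp|+3Mr|w|$. Integrate along the segment.

(b) We have $|q-v|\ge c_0\sigma$. For small $c_1$, part (a) and (G2) give $h(z)\ge8M|q-v|^2$, while $|z-u|\le2|q-v|$. Apply Lemma 1(b).

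(c) Since the gate is critical, $g(x)\le L(x)\le M|x|^2/2$ and $|\nabla L(x)|\le M|x|$ everywhere. Lemma 1(a) then gives $|z-v|\le C\sigma(z)$. Averaging the inequalities that define $S(v)$ with weights $\lambda_i$ gives
$$M|z-v|^2\le M|v|^2/2+\delta+M|v||z-v|,$$
so $|z-v|\le C\sigma(v)$. ∎

## IV. Projected Shape Expansion (PSE) Algorithm

### A. Description of the PSE Algorithm

> **Algorithm 1 (PSE).** Start with $V=\{x_{\rm init}\}$ and no edges. In each iteration:
> 1. Draw $y$ uniformly from $\mathbb X$.
> 2. Let $v$ be a point of $V$ nearest to $y$.
> 3. Let $z$ be the point of $S(v)$ nearest to $y$. Call $v$ its parent.
> 4. Join $z$ to every $u\in V\cup\{x_{\rm goal}\}$ with $S(u)\cap S(z)\ne\emptyset$. The cost of the edge is the minimum of $|u-w|+|w-z|$ over $w\in S(u)\cap S(z)$.
> 5. Add $z$ to $V$, and report a cheapest path to $x_{\rm goal}$ if one exists.

PSE differs from GSE in three main ways. Its shapes are convex, so Steps 3 and 4 are convex programs. Samples are drawn from all of $\mathbb X$ and are projected onto the shape, whereas GSE clips them along a ray. Only vertices grown from the start are expanded.

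By Lemma 1, all vertices and all two-segment edges are free. Let $Y_n$ be the cost reported after $n$ iterations, and let $N_\delta$ be the first $n$ with $Y_n<\infty$.

### B. Probabilistic Completeness and Asymptotic Optimality

We say that an objective is reached *after $k$ hits of radius $\rho$* if, before each iteration, we can name a ball of radius $\rho$ centred in $\mathbb X$ so that the objective is reached once $k$ samples have fallen in their named balls. For $\rho\le1$, each iteration is a hit with conditional probability at least $(\rho/\sqrt d)^d$.

**Lemma 5.** Let $\Gamma$ be a path of length at most $\ell$ from $x$ to $x'$ on which $h\ge\eta>0$. Let $v\in V$ satisfy $h(x)\ge8M|x-v|^2$, and let $\varepsilon\in(0,\infty]$. Put
$$\rho=\sqrt{\eta/(72M)},\qquad k=\lceil\ell/\rho\rceil+1,\qquad \rho'=\min\{\rho,1,\varepsilon/(4k)\}.$$
After $k$ hits of radius $\rho'$ there is a vertex $v'$ with $|v'-x'|\le\varepsilon$ and $x'\in S(v')$, at graph distance at most $|v-x|+\ell+\varepsilon$ from $v$.

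*Proof.* Choose points $x=x_1,\dots,x_k=x'$ in order along $\Gamma$, at spacing at most $\rho$. Put $v_0=v$. Suppose that a vertex $v_{j-1}$ satisfies $h(x_j)\ge8M|x_j-v_{j-1}|^2$, and name the ball $B(x_j,\rho')$.

On a hit, the nearest vertex $u$ satisfies $|u-x_j|\le|v_{j-1}-x_j|+2\rho'$. Hence
$$2M|u-x_j|^2\le4M|v_{j-1}-x_j|^2+16M\rho^2\le h(x_j),$$
and $x_j\in S(u)$. The new vertex $v_j$ is at least as close to the sample as $x_j$ is, so $|v_j-x_j|\le2\rho'$. Then $|v_j-x_{j+1}|\le3\rho$, which continues the induction.

Finally, $x_j\in S(v_{j-1})\cap S(v_j)$. Summing the edge costs through the points $x_j$ gives at most $|v-x|+\ell+4k\rho'$. ∎

**Proposition 2.** Without any regularity assumption, $Y_n\to c^\star_\delta$ almost surely. If $F_0$ contains a path of length $\ell$ between the endpoints, then $\mathbb EN_\delta\le C(1+\ell)\delta^{-(d+1)/2}$, where $C$ depends only on $d$ and $M$.

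*Proof.* Always $Y_n\ge c_\delta^\star$. Apply Lemma 5 with $v=x_{\rm init}$ to a feasible path of length at most $c_\delta^\star+\varepsilon$. This gives $\limsup Y_n\le c_\delta^\star+3\varepsilon$ almost surely. For the second claim take $\eta=\delta$ and $\varepsilon=\infty$. ∎

### C. Analysis of the Number of Iterations

In Lemma 5 the useful samples become rare as the passage narrows. At a gate this can be avoided: one fixed ball of samples advances the graph at every scale, wherever the earlier vertices lie.

Fix a gate and a number $r\le r_*/7$ with $B(0,2r)\subset\mathbb X$. Put
$$\theta=\frac{c_0}{44C_0},\qquad \alpha=\frac{\theta r}{3C_0},\qquad b=\max\{e\cdot u:\ u\in V,\ |u|\le4r\}.$$

**Lemma 6.** Suppose that $|b|\le\alpha$ and $\sqrt\delta\le\alpha$. Then any sample $y\in B(re,\theta r)$ increases $b$ by at least $\frac{c_0}8(|b|+\sqrt\delta)$. Consequently, if $b\ge-\alpha$, then $b\ge\alpha$ after $C\log(1/\delta)$ hits of radius $\theta r$.

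*Proof.* Put $\beta=|b|+\sqrt\delta$, so that $3C_0\beta\le2\theta r$. The function
$$\Phi(x)=\frac{|y|^2-|x-y|^2}{2r}=\frac{y\cdot x}{r}-\frac{|x|^2}{2r}$$
is larger at points nearer to $y$. It satisfies
$$\Phi(x)\le e\cdot x+\theta|x|\ \text{ for all }x,\qquad \Phi(x)\ge e\cdot x-2\theta|x|\ \text{ for }|x|\le2\theta r. \tag{4}$$

Let $u$ attain $b$. By (G1), $|u|\le C_0\beta$, so $\Phi(u)\ge b-2C_0\theta\beta$. The nearest vertex $v$ and the new vertex $z$ are at least as close to $y$ as $u$ is. Both therefore lie in $B(0,3r)$, where (G1) applies.

Put $D=b-e\cdot v\ge0$. By (G1), $\sigma(v)\le C_0(\beta+D)$. From $\Phi(v)\ge\Phi(u)$ and (4) we get
$$D\le C_0\theta(\beta+D)+2C_0\theta\beta .$$
Hence $D\le4C_0\theta\beta$, and $\beta/2\le\sigma(v)\le2C_0\beta$.

The point $q=q(v)$ lies in $S(v)$ by Lemma 1, and $|q|\le3C_0\beta$. By (G2) and (4),
$$\Phi(z)\ge\Phi(q)\ge b+c_0\beta/2-10C_0\theta\beta .$$
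Put $D'=e\cdot z-b$. By (G1), $|z|\le C_0(\beta+|D'|)$, so (4) gives
$$D'+C_0\theta|D'|\ge(c_0/2-11C_0\theta)\beta=c_0\beta/4 .$$
Since $C_0\theta<1$, it follows that $D'\ge c_0\beta/8$.

No iteration decreases $b$. Each hit increases $\int_0^b(|t|+\sqrt\delta)^{-1}dt$ by at least $c_0/16$. The total variation of this integral over $[-\alpha,\alpha]$ is $2\log(1+\alpha/\sqrt\delta)$. ∎

**Theorem 1.** For every regular problem there are $c,C>0$ such that, for all small $\delta$,
$$N_\delta\ge c\log(1/\delta)\ \text{ always},\qquad \mathbb EN_\delta\le C\log(1/\delta),$$
and $\mathbb P(N_\delta>n)\le e^{-cn}$ for all $n\ge C\log(1/\delta)$.

*Proof.* Follow the chain of gates in Lemma 3(a). At the first gate, apply Lemma 5 to a fixed path in $W_0$ from $x_{\rm init}$ to $\gamma(-a)$, for a small fixed $a>0$. After a bounded number of hits of fixed radius, $b\ge-\alpha$. By Lemma 6, $C\log(1/\delta)$ further hits produce a vertex $u$ with $e\cdot u\ge\alpha$ and $|u|\le4r$.

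By (G2), for small $\delta$ the point $q(u)$ lies in
$$\{x:\ |x|\le r_*,\ e\cdot x\ge0,\ g(x)\ge6Mc_0^2\alpha^2\}.$$
This is a compact subset of $W_1$ that does not depend on $\delta$. Its points can be joined to any fixed point of $W_1$ by paths of bounded length on which $g$ is bounded away from zero. Since $h(q(u))\ge8M|q(u)-u|^2$, Lemma 5 leads to the next gate after a bounded number of hits. After the last gate, it produces a vertex whose shape contains $x_{\rm goal}$.

In total, $k\le C\log(1/\delta)$ hits suffice, and each iteration is a hit with conditional probability at least a constant $\omega>0$. Hence $\mathbb EN_\delta\le k/\omega$. Chernoff's inequality gives $\mathbb P(N_\delta>n)\le e^{-\omega n/8}$ for $n\ge2k/\omega$.

For the lower bound, a reported path meets a throat by Lemma 3(b). By Lemma 4(c), some vertex of $V$ then has $\sigma\le AC_0\sqrt\delta$ at that gate. Passing from a vertex to its parent multiplies $\sigma$ by at most $A$, and $\sigma(x_{\rm init})\ge c$. So this vertex has at least $c\log(1/\delta)$ ancestors. ∎

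### D. Analysis of the Cost of the Path

**Theorem 2.** Consider a regular problem with exactly one critical point on $\{g=0\}$. There is $C$ with the following property. For every $\varepsilon>0$ there are $C_\varepsilon$ and $\delta_\varepsilon>0$ such that, for $0<\delta\le\delta_\varepsilon$,
$$\mathbb E\min\{n:\ Y_n\le c^\star_\delta+\varepsilon\}\le C\log(1/\delta)+C_\varepsilon .$$

*Proof.* The critical point is a gate, and we orient it so that $W^-=W_{\rm init}$ and $W^+=W_{\rm goal}$. Fix a small $r>0$, and let $\delta$ be small in terms of $r$. The constants $C$ below do not depend on $r$.

*The first crossing is already short.* By the proof of Theorem 1, after expected time $C\log(1/\delta)$ there is a chain $x_{\rm init}=u_0,\dots,u_k=x_{\rm goal}$ with $u_{i+1}\in S(u_i)$. Among its members with $\sigma>r/A$, choose two successive ones $u^-,u^+$ with $\chi(u^-)=1$ and $\chi(u^+)=0$.

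The chain meets the throat between them, so by Lemma 4(c) they are not neighbours in the full chain. Each is thus a neighbour of a member with $\sigma\le r/A$. Hence $r/A<\sigma(u^\pm)\le r$, and $u^-$ and $u^+$ are connected through vertices with $\sigma\le r$.

Divide each shell $2^{-j-1}r<\sigma\le2^{-j}r$ into at most $C$ cells of diameter at most $c_12^{-j-1}r$. By Lemma 4(b), the vertices in one cell are pairwise adjacent. Among the paths from $u^-$ to $u^+$ through vertices with $\sigma\le r$, one with the fewest edges therefore has at most two vertices in each cell. By Lemma 4(c), an edge $uv$ costs at most $C(\sigma(u)+\sigma(v))$. Summing over the shells, this path costs at most $Cr$.

*The two remaining parts.* As $\delta\downarrow0$, $c^\star_\delta$ increases to a limit $\bar c$, which is finite by (G3). By the Arzelà–Ascoli theorem, $F_0$ contains a path $\Gamma$ of length at most $\bar c$ between the endpoints.

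At each point of $\{g=0\}$ other than the gate, some direction increases all active constraints. Given a compact subset of $F_0$ that avoids the gate, a partition of unity thus gives a smooth vector field $f$, vanishing at the endpoints, such that $x\mapsto x+tf(x)$ maps this subset into $\Omega$ for all small $t>0$. This map changes lengths by a factor $1+O(t)$.

It follows that $\Gamma$ passes through the gate, since $W_{\rm init}\ne W_{\rm goal}$. Let $\ell^-$ and $\ell^+$ be the lengths of the parts of $\Gamma$ before its first and after its last visit to $B(0,r/2)$. Push these parts into $\Omega$ and apply (G4). Every point of $W^\pm\cap B(0,2r)$ is then joined in $\Omega$ to the corresponding endpoint by a path of length at most $\ell^\pm+Cr$.

The segments $[u^\pm,q(u^\pm)]$ are free and avoid the throat. By (G2), the points $q(u^\pm)$ therefore lie in compact subsets of $W^\pm\cap B(0,2r)$ that depend only on $r$. By compactness, the paths above can be chosen, for these subsets, with $g\ge\eta(r)>0$.

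Apply Lemma 5 from $u^-$ and from $u^+$, with accuracy $r$. After an expected number of further iterations that depends on $r$ but not on $\delta$, we have $Y_n\le\bar c+Cr$. Choose $r$ with $Cr\le\varepsilon/2$, and then $\delta_\varepsilon$ so small that also $\bar c\le c_\delta^\star+\varepsilon/2$. ∎

### E. Comparison with PRM and RRT

The following elementary bound is included for contrast. We do not claim that its exponent is sharp.

**Proposition 3.** Consider a regular problem in which $[x_{\rm init},x_{\rm goal}]\not\subset F_0$. With $n$ uniform samples, each of the following has probability at most $Cn^2\delta^{(d-1)/4}$.

(a) Some feasible polygonal path has all its interior corners at samples.

(b) RRT with a fixed step size $\eta$, as in [4], reaches a fixed closed ball about $x_{\rm goal}$ contained in $\Omega$. Here $C$ also depends on $\eta$.

*Proof.* Let $p$ range over the gates in Lemma 3(b). For fixed $v\in\mathbb X$, the ray from $v$ through a uniform sample meets $B(p,w)$ with probability at most $C(w/|v-p|)^{d-1}$.

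Put $\rho=\delta^{1/4}$. A new vertex is either a sample, or lies at distance $\eta$ from an earlier vertex on a ray through a sample. A union bound over vertices and samples shows that some vertex falls in a ball $B(p,\rho)$ with probability at most $Cn^2\rho^{d-1}$.

Otherwise, by Lemma 3(b), success requires a ray from a vertex or endpoint outside $B(p,\rho)$, through a later sample, to meet $B(p,C_0\sqrt\delta)$. This has probability at most $Cn^2(\sqrt\delta/\rho)^{d-1}$. ∎

Part (a) covers PRM with any connection rule. Part (b) also covers RRG and RRT$^\star$, which have the same vertices as RRT [3].

## V. Planning with Collision Checks Only

### A. Shape Refinement (SR) Algorithm

Without gradients, both the position and the shape of a passage have to be learned. We locate it by finding two nearby free points that a local roadmap fails to connect. We estimate its shape by a largest simplex of free points. The next local roadmap is then built at half the scale, on a grid adapted to that simplex.

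> **Algorithm 2 (Refine$(K,z)$).** Start with $r=1/K$, $U=K^{-2}I$ and $P_{\rm old}=\emptyset$. In each stage:
> 1. The *candidates* are the points $z+Un/K$ with $n\in\{-K^2,\dots,K^2\}^d$. Let $P$ be the set of free candidates in $B(z,r)$.
> 2. Check all segments between points of $P\cup P_{\rm old}$, and add the free ones to the roadmap.
> 3. Choose a closest pair $u,u'\in P\cap B(z,r/2)$ lying in different components of the subgraph induced by $P$. Stop if there is none.
> 4. Set $U=[x_1-u,\dots,x_d-u]$, where $x_1,\dots,x_d\in P$ maximize $|\det U|$.
> 5. Set $z=u$, $r=r/2$ and $P_{\rm old}=P$.

*Process $K$* first checks all segments between the endpoints and the points of the grid $K^{-3}\mathbb Z^d\cap\mathbb X$, including those between two grid points. It then runs Refine$(K,z)$ for all grid points $z$ in parallel, stage by stage.

The SR algorithm interleaves the processes $K=1,2,\dots$, giving process $K$ one out of every $2^K$ turns to make a check. It stops when the roadmap connects the endpoints. It is deterministic and is given nothing but the endpoints.

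### B. Analysis of the Number of Collision Checks

**Lemma 7.** Fix a gate. Let $K$ be sufficiently large, let $\sqrt\delta\le1/(8K)$, and let $z$ be the grid point nearest to the gate. Within $C\log(1/\delta)$ stages, Refine$(K,z)$ connects the grid points nearest to $\gamma(-\frac1{4K})$ and $\gamma(\frac1{4K})$.

*Proof.* Call a stage *good* if

(i) $|z|\le r/8$ and $\sqrt\delta\le r/8$;

(ii) every $x\in F_\delta\cap B(z,r)$ has a candidate $x'$ with $\|x'-x\|_r\le C_1/K$.

The constant $C_1\ge\sqrt d$ is chosen below, independently of $K$ and $\delta$. The first stage is good, with $x'$ the nearest grid point. Put $\kappa=c_1/50$, and consider a good stage.

*Following the curve.* Define the intervals
$$J^\pm=\{a:\ 0\le\pm a\le r/4,\ |a|+\sqrt\delta\ge\kappa r\}.$$
For $a\in J^\pm$, (G3) gives $h(\gamma(a))\ge cr^2$. Let $\tilde\gamma(a)$ be the candidate that (ii) assigns to $\gamma(a)$. By Lemma 4(a), for large $K$ it lies in $P\cap B(z,r/2)$ and has $h\ge cr^2/2$.

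By Lemma 1, such a point sees every free point within a fixed multiple of $r$. So for large $K$, the points $\tilde\gamma(a)$ with $a\in J^+$ lie in one component of the graph on $P$, and likewise for $J^-$. If the next stage is good, the values $a=\pm r/8$ belong to the intervals of both stages. Step 2 then links each of these two components to its successor.

It therefore suffices to reach a good stage at which the two components coincide, through good stages only. They coincide whenever $\sqrt\delta\ge\kappa r$, because then $0\in J^+\cap J^-$. Suppose that they differ, so that $\sqrt\delta<\kappa r$. We show that the next stage is good.

*The new centre.* For large $K$, the points $\tilde\gamma(\pm\kappa r)$ are at distance at most $3\kappa r$. So Step 3 finds a pair with $|u-u'|\le3\kappa r\le c_1r/16$. Note that $\sigma(u)\le r$.

Suppose that $\sigma(u)\ge r/16$. The point $q(u)$ lies in $F_\delta\cap B(z,3r/4)$. By (ii), for large $K$ there is a candidate $x\in B(z,r)$ with
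$$\|x-q(u)\|_{\sigma(u)}\le256C_1/K\le c_1 .$$
By Lemma 4(b), $x\in S(u)\cap S(u')$. Thus $x\in P$ is adjacent to both $u$ and $u'$, a contradiction. Hence $\sigma(u)<r/16$, which gives (i) for the next stage.

*The new grid.* Let $D$ act as multiplication by $r$ on $T$ and by $r^2$ on $T^\perp$, so that $\|w\|_r=|D^{-1}w|$. By (G1), all points of $F_\delta\cap B(z,r)$ have $\|x\|_r\le C$. Hence the columns of $D^{-1}U$ are bounded, where $U$ is the matrix chosen in Step 4.

By (G3) and Lemma 4(a), a $\|\cdot\|_r$-ball of fixed radius about $\gamma(r/4)$ is free and lies in $B(z,r)$. When $C_1/K$ is small, (ii) shows that $D^{-1}P$ contains the vertices of a simplex of volume at least $c$. This simplex is covered by the $d+1$ simplices that join $D^{-1}u$ to its facets. Maximality in Step 4 gives $|\det D^{-1}U|\ge c$.

Thus $D^{-1}U$ and its inverse have norms bounded independently of $K$, $C_1$, $r$ and $\delta$. For $x\in F_\delta\cap B(u,r/2)$, the entries of $U^{-1}(x-u)$ are then bounded, and so are at most $K$ in absolute value. Rounding them to multiples of $1/K$ gives a new candidate $x'$ with
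$$\|x'-x\|_{r/2}\le4\|x'-x\|_r\le C/K .$$
Take $C_1$ to be at least this last constant, and then take $K$ large. This proves (ii).

Since $r$ halves at each stage, we reach $\sqrt\delta\ge\kappa r$, or finish earlier, within $C\log(1/\delta)$ stages. ∎

**Theorem 3.** Fix a regular problem.

(a) For small $\delta$, SR returns a feasible path after at most $C\log(1/\delta)$ collision checks.

(b) Translate the constraints by an unknown vector, uniform in a sufficiently small fixed ball, and keep the endpoints fixed. The bound in (a) holds uniformly over these translates. Conversely, any planner in the collision-check model, randomized or not, that succeeds with probability at least $1/2$ within $n$ checks has
$$n\ge\tfrac{d-1}2\log_2(1/\delta)-C .$$

*Proof.* (a) By Lemma 3(a), the endpoints are joined by a fixed path that follows $\gamma$ through each of finitely many gates and otherwise lies in $\Omega$. Remove the arcs $|a|<1/(4K)$. For large $K$, we have $g\ge c/K^2$ on the remainder, so balls of radius $c'/K^2$ about its points are free. The grid of mesh $K^{-3}$ therefore connects the ends of each remaining piece, and Lemma 7 bridges the removed arcs.

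A single $K$ works for all small $\delta$. For this $K$, the initial grid and each stage cost a bounded number of checks, and interleaving costs a constant factor.

(b) The proof of (a) does not use the position of the gates relative to the grid, so it is uniform over small translations.

For the lower bound, fix the random bits of the planner. Its first $n$ checks form a binary decision tree, which contains fewer than $2^n$ segments. By Lemma 3(b), success requires one of them to lie in $\mathbb X$ and pass within $C\sqrt\delta$ of one of finitely many translated gates. For a fixed segment this has probability at most $C\delta^{(d-1)/2}$. Hence $1/2\le C2^n\delta^{(d-1)/2}$. ∎

### C. Problems That Are Not Regular

A long curved passage cannot be crossed with logarithmically many segments. For smooth constraints, however, the exponent still does not depend on the dimension. In this subsection we drop regularity, and the endpoints need only lie in one component of $F_0$.

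We use the following fact [22, Ch. 4]. A subset of a cube of side $s$ that is defined by $m$ polynomial inequalities of degree less than $k$ has at most $C$ components. Two points of one component are joined within it by a path of length at most $Cs$. Here $C$ depends only on $d$, $m$ and $k$.

**Theorem 4.** Let $k\ge2$. Suppose that the $h_i$ are $C^k$, with all derivatives of orders $0$ to $k$ bounded on $\mathbb X$ by $R$. A planner that is given $\delta,m,k,R$, and whose computation between checks is unrestricted, can find a feasible path with
$$C\,\delta^{-1/2-2d(m+1)/k}$$
collision checks for small $\delta$, where $C$ depends only on $d,m,k,R$. For $C^\infty$ constraints this gives $O(\delta^{-1/2-\varepsilon})$ for every $\varepsilon>0$. In every dimension there is a problem with two quadratic constraints that requires $\Omega(\delta^{-1/2})$ checks.

*Proof.* Let $\mathcal H$ be the class of tuples $f=(f_1,\dots,f_m)$ on $\mathbb X$ that obey the derivative bounds, and write $\Pi f=\prod_if_i$. The planner keeps a finite set $Z$, initially empty, on which $|\Pi h|\le\delta^{m+1}$. Each round has three steps.

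1. Choose $f\in\mathcal H$ with $|\Pi f|\le\delta^{m+1}$ on $Z$, such that the endpoints lie in one component of $\{\min_if_i\ge\delta\}$. The true tuple shows that this is possible.
2. Choose a polygonal path between the endpoints in $\{\min_if_i\ge\delta/4\}$ with the fewest segments. Check the segments in order, and stop if all are free.
3. On the first blocked segment, locate the first zero of $h$ to within $c\delta^{m+1}$ by bisection, using $O(\log(1/\delta))$ checks. Add the resulting point $x$ to $Z$.

The added point satisfies $|\Pi h(x)|\le\delta^{m+1}$ and $\Pi f(x)\ge(\delta/4)^m$.

Divide $\mathbb X$ into cubes of side $s$ comparable to $\delta^{(m+1)/k}$. Choose $s$ so that, on each cube and for all $f\in\mathcal H$, the Taylor polynomials of degree $k-1$ of the $f_i$ and of $\Pi f$ have error at most $\delta^{m+1}\le\delta/4$.

*Checks per round.* In each cube, take the set where the Taylor polynomials of all $f_i$ are at least $3\delta/4$. The union of these sets contains $\{\min f_i\ge\delta\}$ and lies in $\{\min f_i\ge\delta/2\}$. By the quoted fact, it contains a path of length $Cs^{1-d}$ between the endpoints, since each component in each cube need be used only once. The second derivatives are bounded, so chords of length $c\sqrt\delta$ of this path lie in $\{\min f_i\ge\delta/4\}$. A round therefore costs at most $Cs^{1-d}\delta^{-1/2}$ checks.

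*Number of rounds.* Let $x_1,\dots,x_n$ be the first $n$ points added in one cube. Let $\phi_j\in\mathbb R^\nu$ be the vector of monomials of degree less than $k$ at $x_j$, centred at the centre of the cube. Let $a_j$ be the vector of Taylor coefficients of $\Pi f$ in the round that added $x_j$. All these vectors are bounded, and
$$a_j\cdot\phi_j\ge c\delta^m,\qquad |a_j\cdot\phi_i|\le2\delta^{m+1}\quad(i<j).$$
Put $G_j=\delta^{2m+2}I+\sum_{i<j}\phi_i\phi_i^{\mathsf T}$. Then $a_j^{\mathsf T}G_ja_j\le Cj\delta^{2m+2}$. By the Cauchy–Schwarz inequality,
$$\frac{\det G_{j+1}}{\det G_j}=1+\phi_j^{\mathsf T}G_j^{-1}\phi_j\ge\frac{(a_j\cdot\phi_j)^2}{a_j^{\mathsf T}G_ja_j}\ge\frac{c}{j\delta^2}.$$
Multiplying over $j$ gives $(c/(n\delta^2))^n\le(Cn/\delta^{2m+2})^\nu$. This fails for $n=(m+1)\nu+1$ and small $\delta$. So each cube receives at most $(m+1)\nu$ points, and there are at most $Cs^{-d}$ rounds. This proves the upper bound.

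*Lower bound.* Let $o$ be the centre of $\mathbb X$. Take $g_1=|x-o|^2-1/16$ and $g_2=-g_1$, with antipodal endpoints on the sphere $F_0$. On a segment of length $\ell$, the mean of $g_1$ at the two ends exceeds its value at the midpoint by $\ell^2/4$. A free segment thus has $\ell\le\sqrt{8\delta}$, and every feasible polygonal path has $\Omega(\delta^{-1/2})$ segments. ∎

## VI. Conclusion

In a fixed regular environment, a narrow passage costs only logarithmically many steps in the inverse clearance. Shape expansion attains this with uniform samples when samples are projected onto convex shapes, and it remains asymptotically optimal. The same order is attainable, and optimal, with binary collision checks alone. For $C^\infty$ constraints without regularity, the worst-case exponent of the number of checks is $1/2$ in every dimension.

These results concern the dependence on the clearance. The constants can be very large, especially for SR, and no simulations are reported here. Natural next steps are to bound the constants through a condition number of the gates, and to treat obstacles with sharp edges and systems with differential constraints.
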